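# Main Eigenvalues of Switched Graphs: The Switching Conjecture for All Irrational and Repeated Eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

An eigenvalue of a signed graph is main if its eigenspace is not orthogonal to the all-one vector. Akbari, França, Ghasemian, Javarsineh and de Lima conjectured that every connected graph other than $K_2$ and $K_4-e$ has a switching in which all eigenvalues are main. The best general result leaves $O(d/(\log d)^{1/4})$ of the $d$ distinct eigenvalues non-main. We prove that every graph has a switching in which all irrational eigenvalues and all repeated eigenvalues are main. The same switching leaves at most $4d^{2/3}$ eigenvalues non-main, and at most $\Delta$ when the maximum degree is $\Delta$. In particular, the conjecture holds for every graph with at most one simple integer eigenvalue. Our analysis feeds a bank of graph filters with a white binary input and bounds the variance of the product of their outputs. The full conjecture remains open for graphs with several simple integer eigenvalues.

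## 1 Introduction

A signal on a graph reveals an eigenvalue only if it has a component in the corresponding eigenspace. The eigenvalues revealed by the all-one vector are called main (Cvetković, 1978). They govern walk counts and controllability, and there can be very few of them: a regular graph has only one.

Kanatsoulis & Ribeiro (2022) identified this loss of eigenspaces as a limitation of graph neural networks with constant inputs. Their remedy has three steps: replace the all-one vector with a white random input, isolate an eigenspace with a polynomial filter, and measure the variance of the output. The variance is positive for every eigenspace, so the white distribution sees the entire spectrum.

Their white input suggests a question that they do not consider, namely whether a *single realization* of white $\pm1$ noise can see the entire spectrum. A vector $\mathbf x\in\{\pm1\}^N$ defines a switching of the graph, which gives the edge $ij$ the sign $x_ix_j$. Switching preserves the eigenvalues, and the main eigenvalues of the switched graph are those revealed by $\mathbf x$. The question is therefore the switching conjecture of Akbari et al. (2021).

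**Problem definition:** *Does every connected graph $\mathcal G\notin\{K_2,\,K_4-e\}$ have a switching in which all eigenvalues are main?*

We answer this for all eigenvalues except the simple integer ones, and we bound the number of those that are lost. We do not prove the full conjecture.

Positive variances for the separate eigenspaces do not suffice, because different realizations may serve different eigenspaces. We therefore multiply the filter outputs before measuring the variance. Two facts make the result positive. A rational input treats algebraically conjugate eigenvalues alike, so one factor serves a whole conjugacy class. Moreover, every class occupies at least two dimensions unless it is a simple integer eigenvalue, and two dimensions per factor are enough to prevent cancellation.

The paper makes four contributions.

- **(C1)** Every graph has one switching that makes all of its irrational and repeated eigenvalues main.
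- **(C2)** That switching leaves at most $4d^{2/3}$ of the $d$ distinct eigenvalues non-main. The bound improves to $O(d^{1/3})$ for trees and planar graphs, and to a constant for bounded degree.
- **(C3)** The conjecture holds for every graph with at most one simple integer eigenvalue. For connected graphs it also holds with two, outside one extremal spectral pattern that includes $K_2$ and $K_4-e$.
- **(C4)** The method extends to all rational symmetric graph operators and to $0/1$ inputs. In this generality at most half of the simple rational eigenvalues are lost, which is optimal.

**Related work:** Akbari et al. (2021) verified the conjecture for graphs on at most nine vertices and for several families, including Cayley graphs, vertex-transitive graphs, distance-regular graphs, paths and double stars. Shao & Yuan (2021) added complete multipartite graphs, harmonic trees, and complete graphs with pendant edges at one vertex. For almost all graphs no switching is needed (O'Rourke & Touri, 2016). The analogous question for $0/1$ inputs belongs to the study of controllable subsets (Godsil, 2012; Aguilar & Gharesifard, 2015).

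**Asymptotic versions of the conjecture:** The closest work is by Akbari, Kumar, Mohar & Pragada (2026). They prove that some switching has $N-O(N/(\log N)^{1/4})$ main eigenvalues counted with multiplicity, and that some switching has $d-O(d/(\log d)^{1/4})$ distinct main eigenvalues. Theorem 2.1 improves both error terms by a power, with a single switching, and restricts the exceptions to simple integers.

**Permanents of linear forms:** Several of our tools have earlier sources.

- The use of permanents to find points where many linear forms are nonzero goes back to Alon & Tarsi (1989).
- Lemma C.1 is a known description of external zonotopal spaces (Postnikov et al., 1999; Ardila & Postnikov, 2010; Holtz & Ron, 2011).
- Lemma C.2 is a generic-representative argument in the spirit of Rado (1942).
- Proposition 5.3 underlies the support bound of Linial & Radhakrishnan (2005) for essential covers of the cube.

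Part 1 of Theorem 5.2 is a transversal analogue of the theorem of Yu (1999) that permanent rank is at least half the rank. It is also close to recent work on the permanent rank of concatenated invertible matrices (arXiv:2612.28575; arXiv:2612.29378), and we claim no priority for it. We prove every auxiliary statement that we use.

## 2 On the main eigenvalues of switched graphs

Let $\mathcal G$ be a graph on $N$ nodes, and let $\mathbf S\in\mathbb Q^{N\times N}$ be a symmetric graph operator. Unless stated otherwise, $\mathbf S$ is the adjacency matrix. An input $\mathbf x$ **excites** an eigenvalue $\lambda$ if it is not orthogonal to the eigenspace of $\lambda$.

For $\mathbf x\in\{\pm1\}^N$ and $\mathbf D=\operatorname{diag}(\mathbf x)$, the switched graph has adjacency matrix $\mathbf D\mathbf S\mathbf D$. Its eigenvectors are the vectors $\mathbf D\mathbf u$ with $\mathbf u$ an eigenvector of $\mathbf S$, and $\mathbf 1^T\mathbf D\mathbf u=\mathbf x^T\mathbf u$. Hence $\lambda$ is main after switching exactly when $\mathbf x$ excites it.

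Let $g_1,\dots,g_m$ be the distinct monic irreducible factors over $\mathbb Q$ of the characteristic polynomial. They give an orthogonal decomposition into **blocks**,

$$
\mathbb R^N=V_1\oplus\dots\oplus V_m,\qquad V_j=\ker g_j(\mathbf S). \tag{1}
$$

The block $V_j$ is the sum of the eigenspaces of the roots of $g_j$. We call it **thin** if $\dim V_j=1$ and **thick** otherwise. Thin blocks correspond to simple rational eigenvalues, which are integers when $\mathbf S$ has integer entries. We write $r$ for the number of thin blocks and $d$ for the number of distinct eigenvalues, so that $r\le m\le d\le N$.

**Theorem 2.1.** *Every graph has a switching in which every irrational eigenvalue and every repeated eigenvalue is main, and in which the number $k$ of non-main eigenvalues satisfies the following bounds.*

1. *$k\le\lfloor r/2\rfloor$. In particular, $k$ is at most the maximum degree.*
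2. *$k\le4m^{2/3}$.*
3. *$k\le4(Dm)^{1/3}$, if $D\ge1$ and every set $T$ of nodes spans at most $D|T|$ edges.*

The non-main eigenvalues are simple. The switching therefore has at least $d-4d^{2/3}$ distinct main eigenvalues, and at least $N-4d^{2/3}$ counted with multiplicity. Part 3 applies to forests with $D=1$ and to planar graphs with $D=3$. The proof is in Appendix D.

**Corollary 2.2.** *Every graph with at most one simple integer eigenvalue has a switching in which all eigenvalues are main.*

## 3 Limitations of sign inputs

Theorem 2.1 must allow some exceptions. The graph $K_2$ has eigenvectors $(1,1)$ and $(1,-1)$, and every sign vector is orthogonal to one of them. The second exception in the conjecture is described in Table 1.

**Table 1.** The blocks of $K_4-e$, where the missing edge joins nodes 1 and 2.

| Factor | Eigenvalues | Basis of the block |
|---|---|---|
| $z$ | $0$ | $(1,-1,0,0)$ |
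| $z+1$ | $-1$ | $(0,0,1,-1)$ |
| $z^2-z-4$ | $(1\pm\sqrt{17})/2$ | $(1,1,0,0),\ (0,0,1,1)$ |

A sign vector that excites $0$ and $-1$ has $x_1=-x_2$ and $x_3=-x_4$, so it is orthogonal to the third block. Both exceptional graphs have $r=2$.

A typical random sign vector does not prove Theorem 2.1 either. For each nonsquare integer $j\le n$, take two copies of the star $K_{1,j}$, and join all the centers to a new root. An eigenvector for $\pm\sqrt j$ vanishes at the root and on the stars of other sizes, and it takes opposite values on the two copies of $K_{1,j}$.

A sign input thus misses $\pm\sqrt j$ exactly when the two centers have equal signs and the two sets of leaves have equal sums. For a uniform input this has probability

$$
\frac12\binom{2j}{j}4^{-j}\ \ge\ \frac1{4\sqrt j}.
$$

These events are independent, so all the eigenvalues $\pm\sqrt j$ are excited with probability at most $e^{-\Omega(\sqrt n)}$. We need a statistic of the white input that detects rare realizations.

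## 4 Feeding the graph filters with white binary input

A **binary input** is a vector in $\prod_i\{\alpha_i,\beta_i\}$, where $\alpha_i\ne\beta_i$ are prescribed rational numbers. Sign vectors and $0/1$ vectors are the main examples. Rationality lets us work with blocks in place of eigenspaces.

**Proposition 4.1.** *If $\mathbf x\in\mathbb Q^N$ is not orthogonal to $V_j$, then it excites every root of $g_j$.*

By interpolation, the orthogonal projector onto $V_j$ is a polynomial graph filter. A linear readout of its output has the form $\mathbf v_j^T\mathbf x$ with $\mathbf v_j\in V_j$. For any list of vectors $\mathbf v_1,\dots,\mathbf v_t$, we define the **product module**

$$
F(\mathbf x)=\prod_{j=1}^t\mathbf v_j^T\mathbf x. \tag{2}
$$

Let $\mathbf M$ be the $t\times N$ matrix with rows $\mathbf v_j^T$, and let $\mathbf M_T$ be its submatrix on a set $T$ of columns. We call the list **active** if the permanent $\operatorname{per}\mathbf M_T$ is nonzero for some $T$ of size $t$. The empty list counts as active.

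**Proposition 4.2.** *If $t\ge1$ and $\mathbf x$ is uniform on $\{\pm1\}^N$, then*

$$
\operatorname{var}[F(\mathbf x)]\ \ge\sum_{|T|=t}(\operatorname{per}\mathbf M_T)^2. \tag{3}
$$

*If the list is active, then for every choice of the pairs $\{\alpha_i,\beta_i\}$ there is a binary input with $F(\mathbf x)\neq0$.*

For $t=1$ and $\mathbf v_1=h(\mathbf S)\mathbf e_i$, both sides of (3) equal the $i$-th diagonal entry of $h(\mathbf S)^2$. This is the variance feature of Kanatsoulis & Ribeiro (2022). For larger $t$, a positive variance certifies that one realization makes all $t$ outputs nonzero. Both propositions are proved in Appendix B.

## 5 The product module

It remains to choose the readouts so that the list is active. Orthogonality is not enough, since the matrix with rows $(1,1)$ and $(1,-1)$ has permanent zero. The following criterion compares the support of a signal with the number of readouts that compose it. Here $\|\cdot\|_0$ counts nonzero entries.

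**Proposition 5.1.** *The list $\mathbf v_1,\dots,\mathbf v_t$ is active if*

$$
\Big\|\sum_{j=1}^t a_j\mathbf v_j\Big\|_0\ \ge\ \|\mathbf a\|_0\qquad\text{for all }\mathbf a\in\mathbb R^t. \tag{4}
$$

A thin block determines its readout up to scale, while a thick block leaves a choice. When these choices are generic, each thick block in a combination forces one more nonzero entry.

**Theorem 5.2.** *Let $U_1,\dots,U_t$ be nonzero subspaces of $\mathbb R^N$ whose sum is direct. There is an active list with $\mathbf v_j\in U_j$ for all $j$ if:*

1. *at most one $U_j$ has dimension one, or*
2. *at most two $U_j$ have dimension one, and all the $U_j$ are orthogonal to a common vector without zero entries.*

Readouts with large support can be appended regardless of the dimension of their block.

**Proposition 5.3.** *If $\mathbf v_1,\dots,\mathbf v_t$ is active and $\|\mathbf v\|_0\ge2t+1$, then $\mathbf v_1,\dots,\mathbf v_t,\mathbf v$ is active.*

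These three results are proved in Appendix C. Proposition 5.3 also explains the exponent in Theorem 2.1. The thin blocks that cannot be appended to an active list are all supported on one set of at most $2m$ nodes, and a graph of that order has only $O(m^{2/3})$ distinct integer eigenvalues.

## 6 Designing inputs that excite the spectrum

Two thin blocks can be merged into a plane, and an input that is not orthogonal to the plane excites at least one of the two eigenvalues. This gives a result for arbitrary graph operators.

**Theorem 6.1.** *Let $\mathbf S$ be a symmetric rational matrix with $r$ simple rational eigenvalues. For every choice of the pairs $\{\alpha_i,\beta_i\}$, some binary input excites all irrational eigenvalues, all repeated eigenvalues, and at least $\lceil r/2\rceil$ of the simple rational eigenvalues.*

A connected graph has a positive eigenvector. It is orthogonal to all other blocks, which allows part 2 of Theorem 5.2. It also has full support, so it can be appended last.

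**Theorem 6.2.** *Let $\mathcal G$ be connected with $N\ge2m-1$. Suppose that at most two simple integer eigenvalues have eigenvectors with fewer than $2m-1$ nonzero entries. Then $\mathcal G$ has a switching in which all eigenvalues are main.*

**Corollary 6.3.** *Let $\mathcal G$ be connected with at most two simple integer eigenvalues. Then some switching makes all eigenvalues main, except possibly when $\mathcal G$ has exactly two thin blocks and every other block has dimension exactly two.*

Both $K_2$ and $K_4-e$ have this last pattern. A single eigenvalue of algebraic degree at least three, or of multiplicity at least three, rules it out.

For $0/1$ inputs no condition on $m$ is needed, because a nonzero input is never orthogonal to a positive vector.

**Theorem 6.4.** *Let $\mathbf S$ be the adjacency or Laplacian matrix of a connected graph, and let $\lambda_*$ be the eigenvalue with a positive eigenvector. If $\mathbf S$ has at most two simple integer eigenvalues other than $\lambda_*$, then some $\mathbf x\in\{0,1\}^N$ excites every eigenvalue. If in addition the spectrum is simple, then $[\mathbf x,\mathbf S\mathbf x,\dots,\mathbf S^{N-1}\mathbf x]$ is invertible, so $(\mathbf S,\mathbf x)$ is controllable.*

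The proofs are in Appendices D and E.

## 7 Extremal examples

### 7.1 Weighted matchings

Let $\mathbf S$ be the weighted adjacency matrix of $q$ disjoint edges with weights $1,\dots,q$. Its eigenvalues $\pm1,\dots,\pm q$ are simple, so $r=2q$. On the edge of weight $j$, a sign vector is proportional to $(1,1)$ or $(1,-1)$, and it excites exactly one of $\pm j$. Adding an isolated node gives an example with odd $r$. Hence the number $\lceil r/2\rceil$ in Theorem 6.1 is optimal for every $r$, and part 2 of Theorem 2.1 does not extend to weighted graphs.

### 7.2 Three thin blocks

The vectors $(1,-1,0,0)$, $(0,0,1,-1)$ and $(1,1,-1,-1)$ are orthogonal to each other and to $\mathbf 1$. A $0/1$ vector that is orthogonal to neither of the first two has exactly one nonzero entry in each pair of coordinates, so it is orthogonal to the third. By Proposition 4.2 this list is not active. Thus "two" cannot be replaced by "three" in part 2 of Theorem 5.2. The graph $K_2$ shows that part 1 is also sharp.

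## 8 Conclusion

We studied the switching conjecture through the variance of a product of graph filter outputs under a white binary input. In every graph, all irrational and repeated eigenvalues can be made main at once, and at most $4d^{2/3}$ simple integer eigenvalues are lost. This proves the conjecture for graphs with at most one simple integer eigenvalue and gives a power saving for all graphs. The case of several simple integer eigenvalues, beyond Theorem 6.2, remains open. By Section 7.1, any proof of it must use more than the symmetry and integrality of the graph operator.

## A Preliminaries

We write $[N]=\{1,\dots,N\}$, and $\mathbb R^T$ for the space of vectors supported on $T\subseteq[N]$. For subspaces $U_j$ and an index set $K$, we write $U_K=\sum_{j\in K}U_j$.

Consider the commutative algebra

$$
\mathcal A=\mathbb R[\xi_1,\dots,\xi_N]/(\xi_1^2,\dots,\xi_N^2),
$$

which has the basis $\xi_T=\prod_{i\in T}\xi_i$ for $T\subseteq[N]$. To a vector $\mathbf v$ we associate $\ell(\mathbf v)=\sum_iv_i\xi_i$. Expanding the product gives

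$$
\ell(\mathbf v_1)\cdots\ell(\mathbf v_t)=\sum_{|T|=t}(\operatorname{per}\mathbf M_T)\,\xi_T. \tag{5}
$$

A list is therefore active exactly when its product in $\mathcal A$ is nonzero. This product is linear in each $\mathbf v_j$.

## B Proof of Propositions 4.1 and 4.2

### B.1 Proposition 4.1

Let $\mathbf P_\lambda$ be the orthogonal projector onto the eigenspace of $\lambda$, and put $h=\prod_{l\ne j}g_l$. The vector

$$
\mathbf z=h(\mathbf S)\mathbf x=\sum_{\lambda:\,g_j(\lambda)=0}h(\lambda)\mathbf P_\lambda\mathbf x
$$

is rational. It is nonzero, because $h$ vanishes at no root of $g_j$ and $\mathbf x$ is not orthogonal to $V_j$.

Let $\mu$ be the monic polynomial of least degree with $\mu(\mathbf S)\mathbf z=\mathbf 0$. Its roots are exactly the roots of $g_j$ that $\mathbf x$ excites, each taken once. Its coefficients are rational, since they give the first linear dependence among the rational vectors $\mathbf z,\mathbf S\mathbf z,\mathbf S^2\mathbf z,\dots$. Thus $\mu$ is a nonconstant rational divisor of the irreducible polynomial $g_j$, and $\mu=g_j$. ∎

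### B.2 Proposition 4.2

Write a uniform binary input as $x_i=\gamma_i+\delta_i\varepsilon_i$, where the $\varepsilon_i$ are independent uniform signs and $\delta_i=(\beta_i-\alpha_i)/2\ne0$. Then $F(\mathbf x)$ is a polynomial of degree at most $t$ in the $\varepsilon_i$.

Let $|T|=t$ and $\varepsilon_T=\prod_{i\in T}\varepsilon_i$. The only monomial of degree at most $t$ with an odd exponent at every $i\in T$ is $\varepsilon_T$ itself. Therefore

$$
\mathbb E[F(\mathbf x)\,\varepsilon_T]=(\operatorname{per}\mathbf M_T)\prod_{i\in T}\delta_i.
$$

For $t\ge1$ the functions $\varepsilon_T$ are orthonormal and have mean zero. Bessel's inequality gives

$$
\operatorname{var}[F(\mathbf x)]\ge\sum_{|T|=t}(\operatorname{per}\mathbf M_T)^2\prod_{i\in T}\delta_i^2.
$$

For sign inputs this is (3). For an active list the right side is positive, so $F$ is nonzero at some binary input. If $t=0$, then $F=1$. ∎

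## C Proof of the results of Section 5

### C.1 Proposition 5.1

Let $E$ be a finite-dimensional real vector space. For a polynomial $p$ on $E$ and $\mathbf a\in E$, let $\deg_{\mathbf a}p$ be the degree in $\tau$ of $p(\mathbf y+\tau\mathbf a)$, with $\mathbf y$ treated as a variable. We set $\deg_{\mathbf a}0=-\infty$. This degree is additive on products. A nonzero linear form $c$ has $\deg_{\mathbf a}c=1$ if $c(\mathbf a)\ne0$, and $\deg_{\mathbf a}c=0$ otherwise.

**Lemma C.1.** *Let $c_1,\dots,c_n$ be linear forms on $E$, possibly zero, and let $w(\mathbf a)=|\{i:c_i(\mathbf a)\ne0\}|$. If $\deg_{\mathbf a}p\le w(\mathbf a)$ for every $\mathbf a\in E$, then $p$ is a linear combination of the products $\prod_{i\in T}c_i$ with $T\subseteq[n]$.*

*Proof.* We use induction on $n$, for all spaces $E$ at once. If $n=0$, then $p$ is constant in every direction, so it is a multiple of the empty product.

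Let $n\ge1$, and let $w'$ be the counting function of $c_1,\dots,c_{n-1}$. If $c_n=0$, then $w=w'$ and the induction hypothesis applies.

Otherwise let $H=\ker c_n$. For $\mathbf a\in H$ we have

$$
\deg_{\mathbf a}(p|_H)\le\deg_{\mathbf a}p\le w(\mathbf a)=w'(\mathbf a).
$$

By induction applied on $H$, there is a linear combination $q$ of the products $\prod_{i\in T}c_i$ with $T\subseteq[n-1]$ that agrees with $p$ on $H$. Hence $p-q=c_np'$ for some polynomial $p'$.

For every $\mathbf a\in E$, both $p$ and $q$ have degree at most $w(\mathbf a)$ in the direction $\mathbf a$. It follows that

$$
\deg_{\mathbf a}p'\le w(\mathbf a)-\deg_{\mathbf a}c_n=w'(\mathbf a).
$$

By induction applied on $E$, the polynomial $p'$ is also a linear combination of products over subsets of $[n-1]$. So $p=q+c_np'$ has the required form. ∎

To prove Proposition 5.1, take $E=\mathbb R^t$ and let $c_i(\mathbf y)=\sum_j\mathbf M[j,i]\,y_j$ be the form given by column $i$ of $\mathbf M$. Then $w(\mathbf a)=\|\sum_ja_j\mathbf v_j\|_0$.

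The polynomial $p=y_1\cdots y_t$ has $\deg_{\mathbf a}p=\|\mathbf a\|_0$, so (4) is the hypothesis of Lemma C.1. Keeping only the terms of degree $t$, we obtain real numbers $\theta_T$ with

$$
y_1\cdots y_t=\sum_{|T|=t}\theta_T\prod_{i\in T}c_i(\mathbf y).
$$

Comparing the coefficients of $y_1\cdots y_t$ gives $1=\sum_T\theta_T\operatorname{per}\mathbf M_T$. Hence one of the permanents is nonzero. ∎

### C.2 Theorem 5.2

**Lemma C.2.** *For any subspaces $U_1,\dots,U_t$ of $\mathbb R^N$, there are vectors $\mathbf v_j\in U_j$ with the following property. If $\mathbf a\ne\mathbf 0$ has support $K$ and $\sum_ja_j\mathbf v_j$ has support $T$, then*

$$
\dim(U_K\cap\mathbb R^T)\ \ge\ \dim U_K-|K|+1. \tag{6}
$$

*Proof.* Let $\pi_T$ be the map that deletes the coordinates in $T$, so that $\ker\pi_T=\mathbb R^T$. For fixed $K$ and $T$, the rank of $(\pi_T\mathbf v_j)_{j\in K}$ takes its maximum value on a nonempty Zariski open subset of $U_1\times\dots\times U_t$. There are finitely many pairs $(K,T)$, so we can choose the $\mathbf v_j$ to attain all these maxima at once.

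Let $\mathbf a$, $K$ and $T$ be as in the statement, and put $Y=\operatorname{span}\{\pi_T\mathbf v_j:j\in K\}$. All coefficients in the relation

$$
\sum_{j\in K}a_j\,\pi_T\mathbf v_j=\mathbf 0
$$

are nonzero. Consequently $\dim Y\le|K|-1$, and the vectors still span $Y$ after any one of them is removed.

If some $\mathbf u\in U_j$ with $j\in K$ had $\pi_T\mathbf u\notin Y$, then replacing $\mathbf v_j$ by $\mathbf u$ would increase the rank, contrary to our choice. Hence $\pi_TU_K\subseteq Y$. The rank–nullity theorem for $\pi_T$ on $U_K$ now gives (6). ∎

We check (4) for the vectors of Lemma C.2. It is trivial for $\mathbf a=\mathbf 0$. For $\mathbf a\ne\mathbf 0$ we must show that $|T|\ge|K|$.

**Case 1: At most one subspace has dimension one.** The sum is direct, so $\dim U_K\ge2|K|-1$. By (6),

$$
|T|\ge\dim(U_K\cap\mathbb R^T)\ge|K|.
$$

**Case 2: At most two have dimension one, and all are orthogonal to a vector $\mathbf p$ without zero entries.** Since $\dim U_K\ge|K|$, inequality (6) shows that $T$ is nonempty. The vector $\mathbf p$ is then not orthogonal to $\mathbb R^T$, so $U_K\cap\mathbb R^T$ is a proper subspace of $\mathbb R^T$. Using $\dim U_K\ge2|K|-2$ in (6), we get

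$$
|T|-1\ge\dim(U_K\cap\mathbb R^T)\ge|K|-1.
$$

In both cases (4) holds, and the list is active by Proposition 5.1. ∎

### C.3 Proposition 5.3

Let $f\ne0$ be the product (5), and let $T$ be the support of $\mathbf v$. Rescaling the variables $\xi_i$ is an automorphism of $\mathcal A$, so we may assume that $\ell(\mathbf v)=\sum_{i\in T}\xi_i$. Write

$$
f=\sum_{B\subseteq[N]\setminus T}\xi_Bf_B,
$$

where $f_B$ is homogeneous of degree $t-|B|$ in the variables indexed by $T$. It suffices to show that $\ell(\mathbf v)f_B\ne0$ whenever $f_B\ne0$.

Work in the subalgebra generated by the variables indexed by $T$, and declare its monomials orthonormal. Let $\mathbf L$ be multiplication by $\ell(\mathbf v)$. It adds one variable to a monomial in all possible ways, and $\mathbf L^T$ removes one in all possible ways. On elements of degree $s$ we have the classical identity

$$
\mathbf L^T\mathbf L-\mathbf L\mathbf L^T=(|T|-2s)\,\mathbf I.
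$$

Indeed, the terms that exchange two different variables cancel, and a monomial returns to itself in $|T|-s$ and $s$ ways, respectively. With $s=t-|B|\le t$ and $|T|\ge2t+1$, we conclude that

$$
\|\mathbf Lf_B\|^2=\|\mathbf L^Tf_B\|^2+(|T|-2s)\|f_B\|^2>0.\qquad∎
$$

## D Proof of Theorems 6.1 and 2.1

### D.1 Theorem 6.1

Group the thin blocks into $\lfloor r/2\rfloor$ pairs, leaving one unpaired if $r$ is odd. Consider the family consisting of the thick blocks, the planes spanned by the pairs, and the unpaired block if there is one. Its sum is direct, and at most one member has dimension one. Part 1 of Theorem 5.2 gives an active list with one vector from each member.

The vector chosen from a pair is a linear combination of the two eigenvectors of that pair. Expand the product (5) in these vectors by multilinearity. At least one term is nonzero. This term comes from an active list $\mathcal L_0$ with one vector from every thick block and one vector from each of $\lceil r/2\rceil$ thin blocks.

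By Proposition 4.2, some binary input is orthogonal to no vector of $\mathcal L_0$. By Proposition 4.1, it excites every eigenvalue of the corresponding blocks. ∎

### D.2 Theorem 2.1

Let $\mathbf S$ be the adjacency matrix. Starting from $\mathcal L_0$, append eigenvectors of unrepresented thin blocks for as long as the list can be kept active. Let $\mathcal L$ be the final list, $t\le m$ its length, and $f\ne0$ its product in $\mathcal A$. Let $\mathbf u_1,\dots,\mathbf u_\kappa$ span the thin blocks that remain unrepresented, and let $\lambda_1<\dots<\lambda_\kappa$ be their integer eigenvalues.

Propositions 4.1 and 4.2 give a sign vector that excites every eigenvalue except possibly $\lambda_1,\dots,\lambda_\kappa$. The corresponding switching has $k\le\kappa$, so it remains to bound $\kappa$.

**Part 1.** The list $\mathcal L$ contains $\mathcal L_0$, so $\kappa\le\lfloor r/2\rfloor$. If the maximum degree is $\Delta$, all eigenvalues lie in $[-\Delta,\Delta]$. Hence $r\le2\Delta+1$ and $\kappa\le\Delta$.

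**A common support.** Assume that $\kappa\ge1$, and let $T$ be the union of the supports of $\mathbf u_1,\dots,\mathbf u_\kappa$. The maximality of $\mathcal L$ gives $\ell(\mathbf u_l)f=0$ for every $l$. Hence $\ell(\mathbf u)f=0$ for every $\mathbf u$ in their span.

A generic vector in this span has support $T$, so Proposition 5.3 forces $|T|\le2t$. Since the $\mathbf u_l$ are linearly independent,

$$
\kappa\le|T|\le2m. \tag{7}
$$

Each $\mathbf u_l$ is supported on $T$, so its restriction to $T$ is an eigenvector of the principal submatrix $\mathbf S[T]$ with eigenvalue $\lambda_l$. If $T$ spans $e(T)$ edges, then

$$
\sum_l\lambda_l^2\le\operatorname{tr}\big(\mathbf S[T]^2\big)=2e(T).
$$

On the other hand, the $\lambda_l$ are distinct integers, so

$$
\sum_l\lambda_l^2\ \ge\ \frac1\kappa\sum_{l<l'}(\lambda_{l'}-\lambda_l)^2\ \ge\ \frac1\kappa\sum_{l<l'}(l'-l)^2=\frac{\kappa^3-\kappa}{12}.
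$$

Combining these two bounds with $\kappa\le|T|$ gives

$$
\kappa^3\le24\,e(T)+|T|. \tag{8}
$$

**Part 2.** We have $e(T)\le|T|(|T|-1)/2$. By (7) and (8), $\kappa^3\le12|T|^2\le48m^2$, so $\kappa\le4m^{2/3}$.

**Part 3.** If $e(T)\le D|T|$ with $D\ge1$, then $\kappa^3\le25D|T|\le50Dm$, so $\kappa\le4(Dm)^{1/3}$. ∎

Corollary 2.2 is part 1 with $r\le1$.

## E Proof of Theorems 6.2 and 6.4 and Corollary 6.3

### E.1 Theorem 6.2

Let $\mathbf p$ be a positive Perron eigenvector, and let $V_1$ be its block. Set aside $V_1$ and every thin block whose eigenvector has at least $2m-1$ nonzero entries. The remaining blocks are orthogonal to $\mathbf p$, and at most two of them are thin. By part 2 of Theorem 5.2, there is an active list with one vector from each of them.

Now append $\mathbf p$ and the eigenvectors of the other blocks that were set aside, one at a time. Before each step the list has length at most $m-1$. The appended vector has at least $2m-1$ nonzero entries; for $\mathbf p$ this follows from $N\ge2m-1$. By Proposition 5.3 the list stays active.

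The final list has a vector from every block. Propositions 4.1 and 4.2 give a sign vector that excites all eigenvalues. ∎

### E.2 Corollary 6.3

If $r\le1$, apply Corollary 2.2. If $r=2$, then (1) gives

$$
N\ge2+2(m-2)=2m-2,
$$

with equality exactly when every thick block has dimension two. In all other cases $N\ge2m-1$, and Theorem 6.2 applies. ∎

### E.3 Theorem 6.4

Let $\mathbf p$ be the positive eigenvector and $V_1$ its block. If $V_1$ is the only block, take $\mathbf x=\mathbf 1$.

Otherwise, the other blocks are orthogonal to $\mathbf p$, and at most two of them are thin. Part 2 of Theorem 5.2 and Proposition 4.2 give a vector $\mathbf x\in\{0,1\}^N$ that is orthogonal to none of them. In particular $\mathbf x\ne\mathbf 0$.

In both cases $\mathbf p^T\mathbf x>0$, so $\mathbf x$ is not orthogonal to $V_1$. By Proposition 4.1 it excites every eigenvalue.

If the spectrum is simple, write $\mathbf S=\mathbf U\boldsymbol\Lambda\mathbf U^T$ with $\mathbf U$ orthogonal. Then

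$$
[\mathbf x,\mathbf S\mathbf x,\dots,\mathbf S^{N-1}\mathbf x]=\mathbf U\operatorname{diag}(\mathbf U^T\mathbf x)\,\mathbf W,
$$

where $\mathbf W$ is the Vandermonde matrix of the eigenvalues. All three factors are invertible. ∎
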